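# Statically determinate continua and the exact relaxation of topology optimization problems with pointwise stress constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimum weight design of a linearly elastic continuum, in two or three dimensions, under a convex stress constraint imposed at almost every point. The designs are measurable shapes or measurable thickness functions. There are finitely many linearly independent boundary loads, strictly below the plastic limit of the fully solid body, and frictionless unilateral supports are allowed. We prove that the infimal elastic weight equals the infimal weight of plastic design. The reason is that a generic plastic design, in the sense of Baire, is statically determinate. In particular, removing a set of arbitrarily small volume brings the elastic limit load of a body arbitrarily close to its plastic limit load, and the infimal peak von Mises stress of a variable thickness sheet is the value of a convex program. The result fails for smooth shapes. In examples with a homogeneous isotropic material, their peak stress exceeds the infimum by a factor arbitrarily close to $2/\sqrt3$ in the plane, and by an arbitrarily large factor in space.

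## 1 Introduction

### 1.1 Motivation

The basic strength problem of structural optimization asks for the lightest elastic body whose stress nowhere exceeds a given bound. If one retains equilibrium and discards compatibility, one obtains *plastic design*. This is a much simpler problem: it is a linear program for trusses [DGG64] and a convex one for sheets [DrS57]. Its value is a lower bound on the elastic weight.

For a truss of one material under a single load, the bound is exact, because the linear program has a statically determinate solution. With several loads this argument breaks down, and singular optima appear [SvG68]. For continua it seems unavailable even with one load, since every solid ball carries infinitely many independent self-stresses.

Patriksson and Petersson [PaP02] studied finite-dimensional versions of the problem, with unilateral constraints and random loads. They defined the forces through an extended real-valued complementary energy, and proved that the graph of the design–to–force mapping is closed where that energy is bounded. From this they derived the existence of optimal designs and the validity of the $\varepsilon$-perturbation of [ChG97]. For sheets, they named the maximum effective stress as the preferred objective, but treated its $L^2$-norm instead.

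We treat the continuum problem with the pointwise bound. Under the assumptions (A1)–(A3) of Section 2, the elastic feasible set is dense in the plastic feasible set. Arbitrarily near any plastic design there is a measurable design that carries each load *in exactly one way*, and does so within the stress bound. The classical argument for one-load trusses thus extends to continua with any number of independent loads.

### 1.2 Scope

Exact relaxations are well understood when the objective is compliance; see [KoS86], and [AIR26] for recent work on vanishing volume. Much less is known for stresses. Duysinx and Bendsøe [DuB98] model local constraints on rank-two laminates. Allaire, Jouve and Maillot [AJM04] obtain a partial relaxation for integral stress criteria. Lipton and Stuebner [LiS06] control pointwise stresses within classes of graded microstructures. We know of no earlier exact relaxation for elastic bodies with free topology, finite volume and pointwise stress constraints.

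The closest earlier constructions are the pentamode materials of Milton and Cherkaev [MiC95], and the thin slipping walls of Milton, Briane and Harutyunyan [MBH17]. Milton and Camar-Eddine [MiC18] use such walls to guide stress and to characterize the attainable pairs of average stress and strain. Networks that support only prescribed loads are built in [CaS03, GMO11, BMMS19]. We take from these works the idea that mechanisms of small volume can remove compatibility. Their results concern effective or terminal responses. Here the mechanisms must themselves obey the stress bound, inside a body that has almost no strength to spare.

Our use of Baire's theorem is modelled on the theory of differential inclusions [DaM97]. Lemma 3.4 is related in spirit to Whitney's function that is nonconstant on a connected set of critical points [Whi35]. Applying the maximum principle to the trace of the stress, as in Section 4.3, is a classical device [Whe76].

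The results concern linear kinematics, boundary loads and unrestricted measurable designs. They identify the value of this model. The designs have structure on infinitely many scales and are not proposed for manufacture.

### 1.3 Preview

Section 2 states the equilibrium problem. Section 3 proves the main result, Theorem 3.1. The proof first lowers the stress on a thin connected network, and then installs there a linkage that makes one prescribed strain field almost compatible. Section 4 treats minimum weight, an $\varepsilon$-perturbation and smooth shapes. Section 5 treats the maximum effective stress in sheets, and Section 6 lists open questions.

## 2 The equilibrium problem

### 2.1 Designs, supports and loads

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. We write $\mathbb S$ for the symmetric $d\times d$ matrices, $e(v)$ for the symmetric gradient, and $\|\cdot\|_q$ for the $L^q$-norm.

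A *design* is a measurable function $h:\Omega\to X$, where either $X=\{0,1\}$ (shapes) or $X=[0,1]$ (thicknesses). As in [PaP02], the force variable is $s=h\sigma$, where $\sigma$ is the stress.

The virtual displacements form the cone
$$\mathcal K=\{v\in H^1(\Omega;\mathbb R^d)\mid v=0\text{ on }\Gamma_D,\ v\cdot\nu\le0\text{ on }\Gamma_C\},$$
where $\nu$ is the outward normal. The clamped part $\Gamma_D$ and the contact part $\Gamma_C$ of the boundary may be empty. The admissible displacements are $u_0+\mathcal K$, where $u_0\in H^1$ records the initial gaps.

The loads $f^1,\dots,f^k$ are bounded linear functionals on $H^1$ that vanish on $H^1_0$. The statically admissible forces are
$$\Sigma^\ell=\Big\{\tau\in L^2(\Omega;\mathbb S)\ \Big|\ \int\tau:e(v)\ge f^\ell(v)\ \ \forall v\in\mathcal K\Big\},\qquad \Sigma=\Sigma^1\times\dots\times\Sigma^k .$$
These sets are closed and convex, and their elements are divergence-free in $\Omega$.

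### 2.2 Minimum complementary energy

Let $E(x)$ be a bounded, uniformly positive definite elasticity tensor, and set
$$\mathcal E(h,\tau)=\frac12\int\frac{E^{-1}\tau:\tau}{h}-\int\tau:e(u_0).$$
Where $h=0$, the quotient is $0$ if $\tau=0$ and $+\infty$ otherwise. The *state* of $h$ is $s=(s^1,\dots,s^k)$, where $s^\ell$ minimizes $\mathcal E(h,\cdot)$ over $\Sigma^\ell$ with finite value. The next result is the continuum form of [PaP02, Theorem 2.1 and Corollary 3.2]. It shows that the same state results from filling the voids with a material whose stiffness tends to zero.

**Proposition 2.1** (Existence and approximation of the state). *Suppose that $\mathcal E(h,\cdot)$ is finite somewhere on each $\Sigma^\ell$. Then $h$ has a unique state $s$. If the designs $h_n\ge h$ converge to $h$ in $L^1$, their states $s_n$ converge to $s$ in $L^2$.*

**Proof.** The quadratic term equals $\sup_{\psi\in L^2}\int(\tau:\psi-\frac12hE\psi:\psi)$. It is therefore lower semicontinuous under $L^1$ convergence of designs and weak convergence of $\tau$. It is also coercive and strongly convex in $\tau$, which gives existence and uniqueness.

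Since $\mathcal E(h_n,s_n^\ell)\le\mathcal E(h_n,s^\ell)\le\mathcal E(h,s^\ell)$, the sequence $s_n^\ell$ is bounded, and its only weak limit point is $s^\ell$. Strong convexity and lower semicontinuity then give
$$c\|s_n^\ell-s^\ell\|_2^2\le\mathcal E(h_n,s^\ell)-\mathcal E(h_n,s_n^\ell)\to0.\qquad\blacksquare$$

### 2.3 The stress constraint

The constraint is $g(s(x))\le h(x)$ almost everywhere. We make three assumptions.

* **(A1)** The loads are linearly independent on $\mathcal K\cap(-\mathcal K)$.
* **(A2)** The function $g:\mathbb S^k\to[0,\infty)$ is convex and positively homogeneous of degree one, and $g(s)\ge c|s|$ for some $c>0$. If $X=\{0,1\}$, it suffices that $g(s)\ge c|\operatorname{dev}s|$, the deviator being taken in each component.
* **(A3)** There is $s_0\in\Sigma$ with $\|g(s_0)\|_\infty<1$.

Assumption (A3) says that the loads are strictly below the plastic limit of the solid body. Above that limit no design is feasible. By (A1), we can fix $u^1,\dots,u^k\in\mathcal K\cap(-\mathcal K)$ with $f^\ell(u^m)=\delta_{\ell m}$. Then
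$$\int\tau:e(u^m)=\delta_{\ell m},\qquad\tau\in\Sigma^\ell.\tag{1}$$

The main example is $g(s)=\max_\ell\sigma_M(s^\ell)/\bar\sigma$, where $\sigma_M$ is the von Mises stress. In plane stress, $\sigma_M^2=\sigma_1^2-\sigma_1\sigma_2+\sigma_2^2$ in terms of the principal stresses. In space, $\sigma_M^2=\frac32|\operatorname{dev}\sigma|^2$.

Random loads are included when there is no contact and $u_0=0$. Let the load be $\sum\xi_\ell f^\ell$, where $\xi$ is a bounded random vector whose support spans $\mathbb R^k$. Its state is $\sum\xi_\ell s^\ell$. One may take for $g(s)$ the essential supremum or the expectation of $\sigma_M(\sum\xi_\ell s^\ell)/\bar\sigma$, which are the two choices discussed in [PaP02].

The *plastic* and *elastic feasible sets* are
$$\mathcal F^p=\{(h,s)\mid h\text{ is a design},\ s\in\Sigma,\ g(s)\le h,\ s=0\text{ where }h=0\},$$
$$\mathcal F^e=\{(h,s)\in\mathcal F^p\mid s\text{ is the state of }h\}.$$

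If $s\in\Sigma$ and $g(s)$ is bounded, then $s\in L^d$. This needs proof only when $d=3$ and only the deviator is controlled. In that case $\nabla\operatorname{tr}s^\ell=-3\operatorname{div}\operatorname{dev}s^\ell\in W^{-1,3}$, and a distribution on a bounded Lipschitz domain with gradient in $W^{-1,3}$ belongs to $L^3$ [AmG94].

Thus $\mathcal F^p$ is a closed subset of $L^1\times L^d$, and we use this complete metric. By (A2), $\int|s|^2/h$ is finite and locally bounded on $\mathcal F^p$.

## 3 Closure of the design–to–force mapping

We call $s'$ a *modification of $s$ in* an open set $O\subset\Omega$ if $s'-s\in L^d$ is divergence-free and has compact support in $O$. Modifications preserve $\Sigma$. Linear operations on $k$-tuples act componentwise.

### 3.1 Bounded corrections and trusses

We use the Korn–Sobolev inequality [Tem85, Chapter II]: on a bounded smooth domain $T$,
$$\inf_{R\text{ rigid}}\|v-R\|_{L^{d/(d-1)}(T)}\le C_T\int_T|e(v)|.\tag{2}$$
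On a ball $B$ of radius comparable to $\delta$, it gives $\inf_R\int_B|v-R|\le C\delta\int_B|e(v)|$.

**Lemma 3.1** (Bounded corrections).

(a) *Let $T$ be a bounded measurable set. If a linear functional on smooth vector fields is bounded by $M\int_T|e(v)|$, then it equals $\int G:e(v)$ for a symmetric field $G$ that vanishes outside $T$ and has $|G|\le M$.*

(b) *Let $T$ be a bounded smooth domain. Let $\tau\in L^d(\mathbb R^d;\mathbb S)$ have compact support, with $\operatorname{div}\tau\in L^d$ vanishing outside $T$. Then $\operatorname{div}(\tau+G)=0$ in $\mathbb R^d$ for some symmetric $G$ that vanishes outside $T$ and has $|G|\le C_T\|\operatorname{div}\tau\|_d$.*

**Proof.** Part (a) is the Hahn–Banach theorem in $L^1(T;\mathbb S)$. For (b), the functional $-\int\tau:e(v)=\int v\cdot\operatorname{div}\tau$ vanishes on rigid motions. Apply Hölder's inequality, (2) and (a). ■

Consider the standard (Kuhn) triangulation with vertices $\delta\mathbb Z^d$. Its edges, which we call *main bars*, are
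$$[z_i,z_i']=[z,z+\delta b],\qquad z\in\delta\mathbb Z^d,\quad b\in\{0,1\}^d\setminus\{0\}.$$
They have lengths $L_i$ and unit directions $m_i$. Fix $r\in(0,1]$, and let $\bar v(p)$ be the mean of $v$ over $B(p,r\delta)$.

**Lemma 3.2** (Replacement by a truss). *Let $s$ be divergence-free in an open set $O$, with $|s|\le\mu$, and let $\zeta\in C_c^\infty(O;[0,1])$. For small $\delta$ there are tensions $t_i\in\mathbb R^k$ and a field $G$ such that*
$$\int\zeta s:e(v)=\sum_it_i\,m_i\cdot(\bar v(z_i')-\bar v(z_i))+\int G:e(v)\tag{3}$$
*for all smooth $v$. They have the following properties.*

1. *$|t_i|\le C\mu\delta^{d-1}$ with $C=C(d,k)$, and $t_i=0$ unless bar $i$ belongs to a simplex meeting $\operatorname{supp}\zeta$.*
2. *$G$ vanishes outside the $6\delta$-neighbourhood of $\operatorname{supp}\nabla\zeta$, and $\|G\|_\infty\to0$ as $\delta\to0$.*
3. *$\sum_it_iL_i\,\psi(z_i)m_i\cdot m_i\to\int\zeta s:\psi$ as $\delta\to0$, for every smooth $\psi$.*

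**Proof.** For each simplex $\Delta$, the matrices $m_i\otimes m_i$ of its edges form a basis of $\mathbb S$. Write $\int_\Delta\zeta s=\sum_it_{i,\Delta}L_i\,m_i\otimes m_i$, and put $t_i=\sum_\Delta t_{i,\Delta}$. Properties 1 and 3 follow.

Let $Iv$ be the piecewise affine interpolant of the values $\bar v(z)$. The sum in (3) equals $\int\zeta s:e(Iv)$, so the remainder is
$$\int\zeta s:e(v-Iv)=-\int(s\nabla\zeta)\cdot(v-Iv).$$
Since $I$ reproduces rigid motions, (2) gives $\int_\Delta|v-Iv|\le C_r\delta\int_{B_\Delta}|e(v)|$, where $B_\Delta$ is the ball of radius $3\delta$ about a vertex of $\Delta$. Sum over the simplices meeting $\operatorname{supp}\nabla\zeta$, and apply Lemma 3.1(a). ■

A *bar field* for a segment $[p,p']$ with direction $m$ is a bounded symmetric field $S$ such that
$$\int S:e(v)=m\cdot(\bar v(p')-\bar v(p))\quad\text{for all smooth }v.\tag{4}$$
If the $S_i$ are bar fields with compact support in $O$, then by (3),
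$$s'=(1-\zeta)s+G+\sum_it_iS_i\tag{5}$$
is a modification of $s$ in $O$. In the last sum we may also use any other truss that carries the same nodal loads.

One bar field is the convolution of $m\otimes m$ times length measure on the segment with the normalized indicator of $B(0,r\delta)$. It is supported within $r\delta$ of the segment and is bounded by $C(r\delta)^{1-d}$.

### 3.2 Regular pairs

A pair $(h,s)\in\mathcal F^p$ is *regular on* $O$ if $O\subset\Omega$ is open and connected, $h$ and $s$ are continuous on $O$, and $g(s)<h$ there.

**Lemma 3.3** (Density of regular pairs). *Every $(h,s)\in\mathcal F^p$ is a limit of pairs $(h_n,s_n)\in\mathcal F^p$ that are regular on sets $O_n$ with $\int_{\Omega\setminus O_n}h_n\to0$.*

**Proof.** For small $\kappa>0$, put $\hat h=(1-\kappa)h+\kappa$ and $\hat s=(1-\kappa)s+\kappa s_0$. By (A3), $g(\hat s)\le\hat h-\kappa'$ for some $\kappa'>0$.

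Choose a smooth domain $D\Subset\Omega$ with connected boundary and $|\Omega\setminus D|<\kappa$. One obtains it by almost filling $\Omega$ with finitely many disjoint closed balls and joining them by a tree of thin tubes. Let $T\Subset\Omega$ be a smooth outer collar of $D$. Take $\zeta\in C_c^\infty(\overline D\cup T;[0,1])$ equal to one near $\overline D$. With a mollifier $\varrho$, set
$$\tilde h=\hat h+\zeta(\varrho*\hat h-\hat h),\qquad \tilde s=\hat s+\zeta(\varrho*\hat s-\hat s)+G.$$
Here Lemma 3.1(b) supplies $G$, supported in $\overline T$, so that $\tilde s$ is a modification of $\hat s$.

The divergence to be corrected is $(\varrho*\hat s-\hat s)\nabla\zeta$. It tends to zero in $L^d$ with the radius of $\varrho$, so $\|G\|_\infty\to0$. For a small radius, Jensen's inequality gives $g(\tilde s)\le\tilde h-\kappa'/2$. Both fields are smooth in $D$. Letting $\kappa\to0$ proves the lemma for $X=[0,1]$.

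Now let $X=\{0,1\}$. We have found $\tilde s_n\in\Sigma$, smooth in $D_n$, with $g(\tilde s_n)<1$, $\tilde s_n\to s$ and $|\Omega\setminus D_n|\to0$. Put $\mu_n=\|\tilde s_n-s\|_1^{1/2}+1/n$. Choose open sets $U_n\supset\{h=0\}$ with $|U_n\setminus\{h=0\}|\to0$. By Chebyshev's inequality, the open set
$$\{x\in U_n\cap D_n\mid|\tilde s_n(x)|<\mu_n\}$$
differs from $\{h=0\}$ by a set of measure $o(1)$. Fill it, up to measure $o(1)$, with finitely many disjoint closed balls.

In these balls apply (5) with the convolved bar fields. Take $\zeta=1$ on slightly smaller balls, take $r=r_n\to0$ with $\mu_nr_n^{1-d}\to0$, and then take $\delta$ small. On the balls, the resulting field $s_n$ is uniformly $o(1)$ and vanishes outside a set of measure $o(1)$. Set $h_n=0$ at the points of the balls where $s_n=0$, and $h_n=1$ elsewhere. Finally, let $O_n$ be $D_n$ minus the balls, which is connected. ■

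### 3.3 A connected network with small stress

The next lemma produces a thin connected set on which all $k$ force fields are as small as we wish. Off this set, given strain fields are almost compatible.

**Lemma 3.4** (Shielding). *Let $(h,s)$ be regular on $O$, let $\psi_0,\dots,\psi_k\in L^2(\Omega;\mathbb S)$, and let $\varepsilon,\mu>0$. Then there are a modification $s'$ of $s$ in $O$, a connected open set $O'\Subset O$, and $v_0,\dots,v_k\in C_c^\infty(O;\mathbb R^d)$ such that $(h,s')$ is regular on $O$ and*
$$\|s'-s\|_d<\varepsilon,\qquad|O'|<\varepsilon,\qquad\sup_{O'}|s'|\le\mu\inf_{O'}h,\qquad\int_{O\setminus O'}|\psi_m-e(v_m)|^2<\varepsilon\quad\forall m.$$

**Proof.** Shrink $O$ slightly, losing only a small part of each $\int|\psi_m|^2$. We may then assume that $h$ and $s$ are continuous and $g(s)<h$ on $\overline O$. By approximation on the unit sphere, choose a positively homogeneous function $\gamma\ge g$ of degree one, smooth and positive away from the origin, with $\gamma(s)<h$ on $\overline O$.

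We shall find $\vartheta<1$, depending only on $\gamma$, with the following property.

> $(*)$ Suppose that $h>0$ and $s$ are continuous on a connected open set $O$, with $\gamma(s)<\lambda h$ there. For any $\psi_0,\dots,\psi_k$, there are a continuous modification $s'$, a connected open set $O'\Subset O$ and fields $v_m\in C_c^\infty(O)$ such that $\gamma(s')<\lambda h$ on $O$ and $\gamma(s')<\vartheta\lambda h$ on $O'$. Moreover, $\|s'-s\|_d$, $|O'|$ and $\int_{O\setminus O'}|\psi_m-e(v_m)|^2$ can be made arbitrarily small.

Given $(*)$, start from $\lambda=1$ and repeat with $O'$, $s'$, $\vartheta\lambda$ and $\psi_m-e(v_m)$. After $n$ steps, $\gamma(s')<\vartheta^nh$ on the last set. The required $n$ is known in advance, so the errors can be given a sum less than $\varepsilon$. It remains to prove $(*)$.

*Step 1: descent directions.* Fix unit vectors $\nu_1,\dots,\nu_{d+2}$, any $d$ of which are independent. Let $\Pi_j$ be the orthogonal projection of $\mathbb S^k$ onto the tuples whose components annihilate $\nu_j$.

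A nonzero quadratic form vanishes identically on at most two hyperplanes. Also, $D\gamma(\sigma)\ne0$ for $\sigma\ne0$, by Euler's identity. By compactness, there is $c>0$ such that, for every $\sigma\ne0$, we have $|\Pi_jD\gamma(\sigma)|\ge c$ for at least $d$ indices $j$.

For weights $\omega_j\in[0,1]$, put $\xi=-\theta\gamma(\sigma)\sum_j\omega_j\Pi_jD\gamma(\sigma)$. When $|\xi|\le|\sigma|/2$, homogeneity gives
$$\gamma(\sigma+\xi)\le\gamma(\sigma)+D\gamma(\sigma)\cdot\xi+C|\xi|^2/|\sigma|.$$
Hence, for a small $\theta>0$ depending only on $\gamma$,
$$\gamma(\sigma+\xi)\le\gamma(\sigma)\Big(1-\frac\theta2\sum_j\omega_j|\Pi_jD\gamma(\sigma)|^2\Big).\tag{6}$$
Both $\xi$ and the right-hand side extend continuously by zero to $\sigma=0$.

Put $\vartheta=1-\theta c^2/2$. Call $j$ *good at* $x$ if, at that point,
$$\gamma(s)\Big(1-\frac\theta2|\Pi_jD\gamma(s)|^2\Big)<\vartheta\lambda h .$$
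This is an open condition in $x$, and at least $d$ indices are good at each point.

*Step 2: the network.* Choose finitely many open balls $B_a$ with connected union, such that the $\psi_m$ have small $L^2$-norm on the rest of $O$. Choose them so that each closed double $2\overline B_a$ lies in $O$ and has $d$ indices that are good throughout it.

For these $d$ indices, the hyperplanes $x\cdot\nu_j\in\delta\mathbb Z$ divide space into closed cells of diameter $O(\delta)$. Keep the cells meeting $B_a$, and let $\Gamma_a$ be the union of their boundaries. This set is connected, and it lies in $2B_a$ for small $\delta$.

If $B_a\cap B_b\ne\emptyset$ and $\delta$ is small, then $\Gamma_a$ contains a segment in $B_a\cap B_b$ that is longer than the diameter of any cell. That segment meets $\Gamma_b$. Thus $\Gamma=\bigcup_a\Gamma_a$ is a connected compact null set. Fix $\delta$ so small that chosen $C_c(\mathbb R^d;\mathbb S)$ approximations of the $\psi_m$ are also almost constant on each cell.

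*Step 3: lowering the stress.* Take $\varphi\in C_c(O;[0,1])$ equal to one on the doubles, and put
$$a_j=-\theta\varphi\,\gamma(s)\,\Pi_jD\gamma(s).$$
Let $\chi_j$ be a smooth function of $x\cdot\nu_j$, with values in $[0,1]$, that equals one on the hyperplanes $x\cdot\nu_j\in\delta\mathbb Z$ and vanishes at distance greater than $\kappa$ from them.

By (6), $\gamma(s+\sum\chi_ja_j)$ is at most $\gamma(s)$ everywhere. On $\Gamma$ it is less than $\vartheta\lambda h$, with a margin independent of $\kappa$. The two strict bounds in $(*)$ therefore survive sufficiently small uniform errors supported in a fixed compact subset of $O$.

Mollify the $a_j$, which preserves $a_j\nu_j=0$. Then
$$\operatorname{div}\sum_j\chi_ja_j=\sum_j\chi_j\operatorname{div}a_j\to0\quad\text{in }L^d\text{ as }\kappa\to0.$$
Apply Lemma 3.1(b) on a fixed smooth domain $T\Subset O$ containing the supports. It gives a uniformly small $G$ for which $\sum\chi_ja_j+G$ is divergence-free. Mollify this field at a sufficiently small scale and add it to $s$.

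The result $s'$ is continuous and satisfies the required bounds on $O$ and on $\Gamma$. It tends to $s$ in $L^d$ as $\kappa\to0$. Let $O'$ be a thin connected neighbourhood of $\Gamma$ on which $\gamma(s')<\vartheta\lambda h$.

*Step 4: the displacements.* Let $Z$ be the union of the retained cells. The compact set $Z\setminus O'$ is covered by finitely many components of the open set $Z\setminus\Gamma$, each contained in a cell.

In each such component, take an affine field whose strain is the approximation of $\psi_m$ evaluated at one of its points. Multiply it by a cutoff supported in the component and equal to one near its intersection with $Z\setminus O'$. The sum of these fields is the required $v_m$. ■

There is no conflict with equilibrium here. Curves and surfaces inside $O'$ become more corrugated under the iteration, so small tractions on them can have a large resultant.

### 3.4 A linkage for a prescribed strain

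It is essential that the constant in the next lemma depends neither on the region nor on the strain.

**Lemma 3.5** (Linkage). *There is a constant $K=K(d,k)$ with the following property. Let $O\subset\Omega$ be open and connected. Let $s^1,\dots,s^k$ be divergence-free and linearly independent in $O$, with $|s|\le\mu$. Let $\psi\in L^2(O;\mathbb S)$ satisfy $\int_Os^\ell:\psi=0$ for all $\ell$. Then, for every $\varepsilon>0$, there are a modification $s'$ of $s$ in $O$, a measurable set $\omega\subset O$ and a Lipschitz field $v$ with compact support in $O$ such that*
$$|s'|\le K\mu\ \text{ in }O,\qquad s'=0\ \text{ in }O\setminus\omega,\qquad\int_\omega|\psi-e(v)|^2<\varepsilon .$$

**Proof.** Choose $\phi_m\in C_c^\infty(O;\mathbb S)$ with $\int s^\ell:\phi_m=\delta_{\ell m}$. Using these fields to restore orthogonality after an approximation, we may assume that $\psi\in C_c^\infty(O;\mathbb S)$.

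Let $Z\subset O$ be a connected compact set containing the supports of $\psi$ and the $\phi_m$ in its interior. Let $\zeta\in C_c^\infty(O;[0,1])$ equal one near $Z$. Apply Lemma 3.2 with a constant $r=r(d)$ specified in Step 4. We choose the mesh size $\delta$ first, then a parameter $\eta$, and last a fibre diameter $\rho$. The notation $o(1)$ refers to $\delta\to0$. Constants in $O(\eta)$ may depend on $\delta$.

*Step 1: the main truss.* Take all main bars of the closed lattice cubes that meet a fixed connected compact subset of $O$ containing $\operatorname{supp}\zeta$. These cubes are connected through faces, so the truss is infinitesimally rigid. Its equilibrium matrix $A_0$ therefore maps tensions onto the balanced nodal loads.

Call a cube $z+\delta[0,1]^d$ *active* if it meets $Z$, and then call its bars $[z,z+\delta b]$ active. The active cubes are also connected through faces.

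By Lemma 3.2, the numbers $\psi(z_i)m_i\cdot m_i$ satisfy the last condition below up to $o(1)$. Correcting them by small multiples of $\phi_m(z_i)m_i\cdot m_i$, we obtain numbers $\alpha_i$, zero on inactive bars, such that
$$\alpha_i=\psi(z_i)m_i\cdot m_i+o(1)\ \text{ uniformly},\qquad\sum_it_i^\ell L_i\alpha_i=0\quad\forall\ell.\tag{7}$$

A block of $N^d$ active cubes has $(2^d-1)N^d$ active bars and $d(N+1)^d$ equilibrium equations. For small $\delta$, the active bars thus carry more than $k$ independent self-stresses. One of them, $t^0$, lies outside the span of the restrictions of $t^1,\dots,t^k$ to the active bars. An arbitrarily small change of the active $\alpha_i$ then ensures $\sum t_i^0L_i\alpha_i\ne0$, while preserving (7). It follows that $A_0$ maps the hyperplane
$$\mathcal T=\Big\{t\ \Big|\ \sum_it_iL_i\alpha_i=0\Big\}$$
onto the balanced loads.

*Step 2: the auxiliary bars.* Fix a generic point $y\in(0,1)^d$. In each active cube place a *driver node* at $z+\delta y$, and join it to:

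* the midpoints $c_i$ of the active bars of that cube, by *links*;
* the $d-1$ vertices $z+\delta(\mathbf 1-\mathbf e_j)$, $1\le j<d$, by *anchors*, where $\mathbf 1=(1,\dots,1)$;
* the driver nodes of the active cubes that share a face with it.

Let $n$ be the unit normal of the hyperplane through a driver node and its anchors. It is the same for all cubes. Let $q_i$ be the unit vector from $c_i$ towards its driver node. For generic $y$, the following hold.

* The numbers $n\cdot q_i$ and $n\cdot\mathbf e_j$ are nonzero, and $q_i$ is not parallel to $m_i$. For $d=3$ this uses that the line through $(0,1,1)$ and $(1,0,1)$ contains no point $b/2$ and is parallel to no axis.
* No bar passes through a node other than its ends and, for an active bar, its midpoint.
* Auxiliary bars meet one another only at their ends, since inside each cube they issue from the driver node in distinct directions.
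* If $d=3$, there are no crossings. If $d=2$, every crossing is transversal and involves one main bar and one auxiliary bar.

Now split each active bar at its midpoint, and move this new node along its link to
$$p_i=c_i+\eta\beta_iq_i,\qquad\beta_i=\frac{L_i^2\alpha_i}{4\,n\cdot q_i}.$$

We assign nodal displacements $U$. They are zero at the lattice nodes and $n/\eta$ at the driver nodes. At $p_i$, choose $U$ with $U\cdot m_i=0$ and $U\cdot q_i=n\cdot q_i/\eta$. Every auxiliary bar then has zero axial strain. The half-bar $[z_i,p_i]$ has axial strain
$$\frac{(p_i-z_i)\cdot U}{|p_i-z_i|^2}=\frac{\beta_i\,n\cdot q_i}{|p_i-z_i|^2}=\alpha_i+O(\eta),\tag{8}$$
and the same estimate holds for the other half.

*Step 3: the tensions.* Let $t\in\mathcal T$. Give each inactive bar the tension $t_i$. Give each half of an active bar a tension equal to $2t_i/L_i$ times its length. The two halves pull $p_i$ with the force $-4\eta\beta_it_iq_i/L_i$. Thus $p_i$ is in equilibrium if its link has tension $4\eta\beta_it_i/L_i$.

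This link exerts on the driver node a force with $n$-component $-\eta t_iL_i\alpha_i$. These components sum to zero, because $t\in\mathcal T$. Since $n\cdot\mathbf e_j\ne0$, they can be balanced by tensions along a spanning tree of the bars joining the driver nodes. The anchors span $n^\perp$ and balance the remaining components.

All auxiliary tensions are $\eta$ times fixed linear functions of $t$. The new truss therefore carries a load $(A_0+\eta A_1)t$ at the lattice nodes, for a fixed linear map $A_1$, and no load elsewhere. This load is balanced, because bar tensions do no work on rigid motions.

By the surjectivity in Step 1, for small $\eta$ there are $t^\ell(\eta)\in\mathcal T$ with
$$(A_0+\eta A_1)t^\ell(\eta)=A_0t^\ell,\qquad t^\ell(\eta)=t^\ell+O(\eta).$$
The new truss now carries the original nodal loads. Its main tensions are at most $C\mu\delta^{d-1}$, and its auxiliary tensions are $O(\eta)$.

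If $d=2$, insert a node at every crossing and keep the tensions. Choose its displacement so that the pieces of both bars retain their axial strains. This is possible because the two directions are independent.

*Step 4: thickening.* At $\eta=0$, the truss scaled by $1/\delta$ is part of one fixed periodic configuration. Hence there are constants $0<2r\le R\le1$, depending only on $d$, such that for small $\eta$:

* distinct nodes are at least $6R\delta$ apart;
* the closed $r\delta$-neighbourhood of a bar meets the closed *node ball* $\overline B(p,R\delta)$ only if $p$ is an end of that bar;
* these neighbourhoods are disjoint outside the node balls.

For a bar $[p,p']$ with direction $m$ and length $L$, choose a cross-section $F=-F$ in $m^\perp\cap B(0,r\delta)$. It is to consist of finitely many disjoint closed cubes of diameter at most $\rho$. Its measure is to be comparable to $\delta^{d-1}$ for main bars, and to $\sqrt\eta\,\delta^{d-1}$ for auxiliary bars. The components of $p+F+[0,L]m$ are the *fibres*.

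The field equal to $m\otimes m/|F|$ on the fibres satisfies (4), except that the means are taken over $p+F$ and $p'+F$. At each end, the difference between the two means of $m\cdot v$ vanishes on rigid motions, by symmetry. It is also bounded by
$$C|F|^{-1}\int_{B(p,R\delta)}|e(v)|.$$
To see this, subtract a rigid motion, integrate $\partial_m(m\cdot v)=e(v)m\cdot m$ along the fibres over a length $r\delta$, and use (2). Lemma 3.1(a) thus yields a bar field bounded by $C/|F|$ and supported in the fibres and the two node balls.

Define $s'$ by (5), using the new truss and these bar fields. The main bars contribute at most $C\mu$, the auxiliary bars $O(\sqrt\eta)$, and $G=o(1)$. Hence $|s'|\le K\mu$ with $K=K(d,k)$.

Fix a neighbourhood $N\Subset O$ of $Z$ on which $\zeta=1$ and $G=0$ for all small $\delta$. Let $\omega$ be the union of $O\setminus N$, the node balls and the fibres. Then $s'=0$ in $O\setminus\omega$.

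*Step 5: the displacement field.* On the node ball at $p$, let $v$ equal
$$v_p(x)=U_p+\psi(p)(x-p).$$
Its strain differs from $\psi$ by $O(\delta)$.

For a bar $[p,p']$ with axial strain $\alpha$, let $w$ be the component of $U_{p'}-U_p-L\psi(p)m$ orthogonal to $m$. On the fibres,
$$v_{p'}-v_p=w+L\big(\alpha-\psi(p)m\cdot m\big)m+O(\delta^2).\tag{9}$$
Take a smooth function $\chi$ of $(x-p)\cdot m$ that rises from zero to one within $(2R\delta,L-2R\delta)$, with $|\chi'|\le C/\delta$ and $|\chi''|\le C/\delta^2$. On a fibre whose axis passes through $x_0$, put
$$v=(1-\chi)v_p+\chi v_{p'}-\chi'\,\big(w\cdot(x-x_0)\big)\,m .$$
The last term cancels the shear produced by $w$. By (9),
$$|e(v)-\psi|\le C|\alpha-\psi(p)m\cdot m|+C\delta+C\rho|w|/\delta^2 .$$

The last term is negligible when $\rho$ is small. On main bars the first term is $o(1)+O(\eta)$, by (7) and (8). On auxiliary bars it is bounded, and their fibres have total volume $O(\sqrt\eta)$.

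The field $v$ is Lipschitz on the compact union of the balls and fibres, and it vanishes at distance greater than $C\delta$ from $Z$. Extend it to a Lipschitz field with compact support in $N$. Outside $N$, both $v$ and $\psi$ vanish. Choosing $\delta$, $\eta$ and $\rho$ small, in this order, gives $\int_\omega|\psi-e(v)|^2<\varepsilon$. ■

### 3.5 The main theorem

Call $(h,s)\in\mathcal F^p$ *statically determinate* if every $\tau\in L^2(\Omega;\mathbb S)$ with $\operatorname{div}\tau=0$ in $\Omega$ and $\int|\tau|^2/h<\infty$ is a linear combination of $s^1,\dots,s^k$.

**Theorem 3.1** (Generic static determinacy). *Assume (A1)–(A3). The statically determinate pairs contain a dense $G_\delta$ subset of $\mathcal F^p$. Each of them belongs to $\mathcal F^e$, for every elasticity tensor $E$ and every $u_0$. In particular, the closure of $\mathcal F^e$ in $L^1\times L^d$ is $\mathcal F^p$.*

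**Proof.** Let $\mathcal V$ be the span of $u^1,\dots,u^k$ and the Lipschitz fields with compact support in $\Omega$. For $\psi\in L^2(\Omega;\mathbb S)$ and $j\ge1$, put
$$\mathcal G(\psi,j)=\Big\{(h,s)\in\mathcal F^p\ \Big|\ \inf_{v\in\mathcal V}\int h\,|\psi-e(v)|^2<\frac1j\Big\}.$$
Each integral is continuous in the design, so this set is open. We show that it is dense.

Fix a point of $\mathcal F^p$ and a small $\varepsilon>0$. The constants below do not depend on $\varepsilon$. Put $\psi_0=\psi$ and $\psi_m=e(u^m)$ for $m\ge1$. Lemma 3.3 gives a pair $(h,s)$ within distance $\varepsilon$ of the chosen point, regular on a set $O$, with $\int_{\Omega\setminus O}h|\psi_m|^2<\varepsilon$ for all $m$.

Apply Lemma 3.4 with $\mu$ so small that $K\mu\max_{|\sigma|=1}g(\sigma)\le1$, and put $\phi_m=\psi_m-e(v_m)$. Then
$$\int_{\Omega\setminus O'}h|\phi_m|^2<2\varepsilon.\tag{10}$$
Since $s'$ is divergence-free and $\int|s'|^2/h\le C$, the Cauchy–Schwarz inequality gives
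$$\int_{O'}s'^\ell:\phi_m=\int_\Omega s'^\ell:\psi_m+O(\sqrt\varepsilon).$$
By (1), the right-hand side is $\delta_{\ell m}+O(\sqrt\varepsilon)$ for $m\ge1$. It is bounded for $m=0$. Hence the $s'^\ell$ are linearly independent on $O'$, and there are bounded numbers $c_m$ such that
$$\phi=\phi_0-\sum_{m=1}^kc_m\phi_m$$
is orthogonal to all of them in $L^2(O')$.

Apply Lemma 3.5 to $O'$, $s'$ and $\phi$, obtaining $s''$, $\omega$ and $v$. Set $h''=0$ on $O'\setminus\omega$ and $h''=h$ elsewhere. By the choice of $\mu$, we have $(h'',s'')\in\mathcal F^p$. Since $|O'|<\varepsilon$, this pair tends to the chosen point as $\varepsilon\to0$. By (10),
$$\int h''|\phi-e(v)|^2\le C\varepsilon.$$
As $\psi-\phi\in e(\mathcal V)$, the pair lies in $\mathcal G(\psi,j)$ for small $\varepsilon$. This proves density.

Let $\psi$ range over a countable dense subset of $L^2$. By Baire's theorem, the intersection of all the sets $\mathcal G(\psi,j)$ is a dense $G_\delta$. Take $(h,s)$ in it, and let $\tau$ be divergence-free with $\int|\tau|^2/h<\infty$. By (1), the field
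$$\tau'=\tau-\sum_m\Big(\int\tau:e(u^m)\Big)s^m$$
is orthogonal to $e(\mathcal V)$. For every $\psi$ in the countable set, therefore,
$$\Big|\int\tau':\psi\Big|^2\le\int\frac{|\tau'|^2}{h}\cdot\inf_{v\in\mathcal V}\int h|\psi-e(v)|^2=0.$$
Thus $\tau'=0$, and $(h,s)$ is statically determinate.

Finally, for any statically determinate pair, (1) shows that $s^\ell$ is the only element of $\Sigma^\ell$ with finite energy. It is therefore the minimizer of $\mathcal E(h,\cdot)$. ■

## 4 The stress-constrained minimum weight problem

### 4.1 The design optimization model

The elastic and plastic minimum weights are
$$W^e=\inf_{(h,s)\in\mathcal F^e}\int_\Omega h,\qquad W^p=\inf_{(h,s)\in\mathcal F^p}\int_\Omega h .$$

**Theorem 4.1** (Exact relaxation). *Under (A1)–(A3), $W^e=W^p$. More generally, every continuous function on $\mathcal F^p$ has the same infimum over $\mathcal F^e$ as over $\mathcal F^p$. In particular, $W^e$ depends neither on the elastic moduli nor on the initial gaps.*

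**Proof.** By Theorem 3.1, $\mathcal F^e$ is dense in $\mathcal F^p$. ■

**Corollary 4.1** (Elastic and plastic limit loads). *Let $X=\{0,1\}$, assume (A1) and (A2), and suppose that*
$$m^*=\inf_{s\in\Sigma}\|g(s)\|_\infty<\infty .$$
*Then $m^*$ is the infimum of $\|g(s)\|_\infty$ over the states of measurable shapes. For every $\varepsilon>0$, it suffices to use shapes obtained from $\Omega$ by removing a set of volume less than $\varepsilon$.*

**Proof.** Every state belongs to $\Sigma$. Conversely, for $m>m^*$, the function $g/m$ satisfies (A3) with some $s_0$. Approximate the pair $(1,s_0)$ by Theorem 3.1. ■

### 4.2 $\varepsilon$-perturbation

The plastic value also appears with regular designs, once one adds a weak material and tolerates a small mean violation of the stress bound. A tolerance of this kind, averaged over the loads, was used for trusses in [EvP03].

Let $\mathcal D$ be any $L^1$-dense set of designs, for example the smooth shapes when $X=\{0,1\}$. For $\varepsilon>0$ and a lower design bound $\underline h\in(0,1)$, put
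$$W(\varepsilon,\underline h)=\inf\Big\{\int h\ \Big|\ h\in\mathcal D,\ \ s\text{ is the state of }\max(h,\underline h),\ \int\big(g(s)-h\big)_+^2\le\varepsilon\Big\}.$$

**Theorem 4.2** (Limit of the perturbed problems). *Under (A1)–(A3), for every $\varepsilon>0$,*
$$\limsup_{\underline h\to0}W(\varepsilon,\underline h)\le W^p .$$
*If $X=[0,1]$, then also $\liminf_{\varepsilon\to0}\inf_{\underline h}W(\varepsilon,\underline h)\ge W^p$.*

**Proof.** Let $(h,s)\in\mathcal F^e$. By Proposition 2.1, $h$ satisfies the perturbed constraint strictly when $\underline h$ is small.

For designs $h_1,h_2\ge\underline h$ with states $s_1,s_2$, adding the two optimality inequalities gives
$$\|s_1-s_2\|_2\le C\|(h_1^{-1}-h_2^{-1})s_1\|_2.$$
The state is thus continuous on such designs, and we may replace $h$ by a nearby element of $\mathcal D$. The first assertion follows from Theorem 4.1.

For the second, take feasible pairs $(h_n,s_n)$ with $\varepsilon_n\to0$. They are bounded in $L^2$ by (A2). The conditions $0\le h\le1$, $s\in\Sigma$ and $g(s)\le h$ are closed and convex, so every weak limit lies in $\mathcal F^p$. The weight is weakly continuous. ■

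### 4.3 Examples: Smooth shapes are weaker

Let the material be homogeneous and isotropic, let $k=1$ and $g=\sigma_M$, and let there be no supports. Assume that $\Omega$ and the boundary traction are smooth. In this subsection a *smooth shape* is an open set $\omega\subset\Omega$ with $C^\infty$ boundary that coincides with $\Omega$ near the support of the traction. Let $m^{\rm sm}$ be the infimum of $\|\sigma_M\|_\infty$ over the states of smooth shapes.

**Theorem 4.3** (Gap between smooth and measurable shapes).

(a) *For every $c<2/\sqrt3$, there are a plane domain and a traction for which $m^{\rm sm}\ge c\,m^*>0$.*

(b) *For the shell $1<|x|<b$ in $\mathbb R^3$, with $b>e$ and unit internal pressure,*
$$m^*\le\frac1{2\ln b},\qquad m^{\rm sm}\ge\frac16 .$$

**Proof.** The state $\sigma$ of a smooth shape solves the classical traction problem. It is smooth on $\overline\omega$, and $\operatorname{tr}\sigma$ is harmonic in $\omega$. Let $m$ be its largest von Mises stress.

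(a) Let $H\ge4$ and $B=1+H/2$. Divide the trapezoid with vertices $(\pm1,0)$ and $(\pm B,H)$ into four triangles meeting at $(0,1)$. On the bottom, right, left and top triangles, respectively, take the stresses
$$\operatorname{diag}\big(\tfrac12,1\big),\qquad\tfrac16(1,2)\otimes(1,2),\qquad\tfrac16(-1,2)\otimes(-1,2),\qquad\operatorname{diag}\Big(-\frac1{2(H-1)},\frac1B\Big).$$
Continue the field by $\operatorname{diag}(0,1/B)$ on $\{|x_1|<B,\ x_2>H\}$, reflect it in $x_2=0$, and extend it by zero. The tractions match across every interface, and $\sigma_M\le\sqrt3/2$ everywhere. Mollify the field with a small radius $\kappa$.

Choose a smooth domain $\Omega$ in the strip $|x_2|<H+1$ that contains the part of the support lying in this strip. Choose it with horizontal sections of length at most $2+4\kappa$ near $x_2=0$. The field defines a smooth normal traction $q\in[0,1/B]$ on the two ends, with resultant $2$ on each, and zero traction elsewhere. For this load, $0<m^*\le\sqrt3/2$.

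On the boundary of a smooth shape the shear stress vanishes, so
$$\sigma_M^2=(\sigma_{tt}-q/2)^2+3q^2/4,$$
where $\sigma_{tt}$ is the tangential stress and $q=0$ on unloaded parts. Hence $\operatorname{tr}\sigma\le m':=m+3/(2B)$ on $\partial\omega$. By the maximum principle, this holds throughout $\omega$.

If a principal stress $\sigma_1$ exceeded $m'$, the other would be negative, and then $\sigma_M>\sigma_1>m$. Thus $\sigma_{22}\le m'$. Equilibrium across the neck gives $2\le(2+4\kappa)m'$. Taking $\kappa$ small and $H$ large proves (a).

(b) Write $r=|x|$. The field with radial stress $\sigma_{rr}=-\ln(b/r)/\ln b$ and both hoop stresses equal to $\sigma_{rr}+1/(2\ln b)$ is statically admissible. Its von Mises stress is $1/(2\ln b)$.

For a smooth shape, put $\pi=-\operatorname{tr}\sigma/3$. Every normal component of $\operatorname{dev}\sigma$ is at most $2m/3$ in absolute value. Therefore $\pi\le1+2m/3$ on the inner sphere, and $\pi\le2m/3$ on the rest of $\partial\omega$. The maximum principle gives $\pi\le1/r+2m/3$, and so
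$$-\sigma_{rr}\le1/r+4m/3.$$
This also holds in the voids, where $\sigma=0$.

Let $P(r)$ be the spherical mean of $-\sigma_{rr}$. Testing equilibrium with radial fields shows that $P(1)=1$, and that $rP'(r)$ is three times the spherical mean of $(\operatorname{dev}\sigma)_{rr}$. Hence $P(r)\ge1-2m\ln r$. At $r=e$ we obtain $1-2m\le1/e+4m/3$, so
$$m\ge\tfrac3{10}(1-1/e)>\tfrac16.\qquad\blacksquare$$

For a stress limit strictly between $m^*$ and $m^{\rm sm}$, no smooth shape is feasible, although measurable shapes are. By Theorem 4.2, the perturbed problem over smooth shapes is nevertheless feasible for every $\varepsilon>0$ and all sufficiently small $\underline h$.

## 5 Sheets in contact

We return to the objective preferred in [PaP02, Section 5]. Let $d=2$ and $g(s)=\max_\ell\sigma_M(s^\ell)$. Allow any thickness $h\in L^\infty(\Omega)$ with $h\ge0$ and $\int h=V>0$. Its *peak stress* $m(h)$ is the least $m$ for which its state satisfies $g(s)\le mh$ almost everywhere. Set $m(h)=\infty$ if there is no state or no such $m$.

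**Theorem 5.1** (Minimization of the maximum effective stress). *Assume (A1), and suppose that $\Sigma$ contains a bounded field. Then*
$$\inf_h m(h)=\frac1V\inf_{s\in\Sigma\cap L^\infty}\int_\Omega\max_\ell\sigma_M(s^\ell).$$

**Proof.** If $m(h)<\infty$, the state is bounded and $\int g(s)\le m(h)V$. This gives one inequality.

For the other, let $s\in\Sigma\cap L^\infty$, and take $M>\|g(s)\|_\infty$. With $g/M$ in place of $g$ and $X=[0,1]$, assumptions (A1)–(A3) hold, and $(g(s)/M,s)\in\mathcal F^p$. Theorem 3.1 gives statically determinate pairs $(h_n,s_n)$ with
$$g(s_n)\le Mh_n,\qquad M\int h_n\to\int g(s).$$
Multiplying $h_n$ by a positive constant preserves static determinacy, and hence the state. The thickness $Vh_n/\int h_n$ therefore has peak stress at most $M\int h_n/V$. ■

The right-hand side is a convex program in the forces alone.

## 6 Concluding remarks and further research

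For measurable designs and independent boundary loads below the plastic limit, elastic compatibility does not change the infimal weight under pointwise stress constraints. Theorem 4.3 shows that the regularity of the design can change it. A statically determinate shape contains no ball, even up to a null set, because a ball carries self-stresses.

We have not shown that the elastic infimum is attained, and the proof gives no bound on the displacements. It also remains to determine the exact relaxation over smooth shapes, where the harmonic trace imposes an additional constraint, and to decide whether Theorem 5.1 holds for continuous positive thicknesses. Finally, Theorem 4.2 measures the constraint violation in an integral norm. We do not know whether the pointwise perturbation of [ChG97, PaP02], with a positive lower design bound, has the same limit in the continuum.
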